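\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{Analyzing the Rank-Based Uniformity Test\\ with a Single Pairwise Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Auditing a language model behind an API costs one paid query per sample, so an auditor needs to know how many samples are enough. For the Rank-based Uniformity Test (RUT), Zhu et al.\ give an answer when token ranks follow a Zeta law with exponent $\alpha$. Their main theorem says that a shift of $\alpha$ by $\epsilon$ is detected with $\Theta(\epsilon^{-2}(\alpha-1)^2)$ queries as $\alpha\to1^+$, and with $\Theta(\epsilon^{-2}\alpha^5)$ queries as $\alpha\to\infty$. We give a short, non-asymptotic proof of the first clause from the Cauchy--Schwarz, Markov and Chebyshev inequalities and the integral test. The second clause is false as stated. The same proof gives the rate $\epsilon^{-2}4^\alpha$ in its place, and we show that this rate is sharp. In the continuous approximation used by the original argument, both clauses are true and follow from one line of calculation. We also correct the two rates in the companion theorem on reordering attacks.
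\end{abstract}

\section{Introduction}

A provider of a large language model (LLM) can quietly serve something other than the advertised model. \citet{zhu} proposed RUT to expose such substitutions. The test locates the score of each API response within the score distribution of a trusted model. It then applies the Cram\'er--von Mises (CvM) test to the resulting percentiles.

Appendix~C of that paper states two guarantees. Theorem~C.1, which we take as the main theorem, concerns a change in the exponent of a Zeta law. Theorem~C.2 concerns a reordering of the tokens. The arguments pass through the Euler--Maclaurin formula, a central limit theorem for U-statistics, differentiation in the exponent, and expansions of $\zeta$ and $\zeta'$.

None of these tools is needed. The CvM statistic is large whenever the \emph{average} percentile is far from $1/2$. The expected percentile is the probability that one target response outscores one reference response, with ties split. We bound that probability by exchanging the two responses.

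We do not prove the original statements in their entirety, because three of their four clauses are false (Table~\ref{tab}). For example, when $\alpha$ is large, a token has rank above $1$ with probability about $2^{-\alpha}$. Polynomially many queries will then most likely return only top-ranked tokens under either model. We prove the valid clause in full and replace each of the others with the sharp rate.

\begin{table}[h]
\centering
\caption{Queries needed by RUT for single-token responses, the case treated in the original proofs. The added $1$ in the first row reflects rounding up to an integer. The second row assumes $0<|\epsilon|\le1$.}
\label{tab}
\smallskip
\begin{tabular}{llllc}
\toprule
Attack & Regime & Stated as sufficient & Sharp rate & Original clause\\
\midrule
Reparameterization & $\alpha\to1^+$ & $\epsilon^{-2}(\alpha-1)^2$ & $1+\epsilon^{-2}(\alpha-1)^2$ & true\\
Reparameterization & $\alpha\to\infty$ & $\epsilon^{-2}\alpha^5$ & $\epsilon^{-2}4^\alpha$ & false\\
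Reordering & $\alpha\to1^+$ & $1$ & $(\alpha-1)^{-2}$ & false\\
Reordering & $\alpha\to\infty$ & $2^\alpha$ & $4^\alpha$ & false\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are the following.
\begin{enumerate}
\item \textbf{An elementary proof of the main guarantee.} Lemmas~\ref{lem:mean} and~\ref{lem:tail} and Theorem~\ref{thm:reparam} form the whole proof. It gives explicit constants for every exponent, perturbation and response length.
\item \textbf{Two further applications.} Lemma~\ref{lem:mean} also yields both original clauses in the continuous model (Theorem~\ref{thm:cont}) and a guarantee against reordering (Theorem~\ref{thm:reorder}).
\item \textbf{Matching lower bounds.} Section~\ref{sec:lower} proves sharpness and refutes the three false clauses. The guarantees do not depend on it.
\end{enumerate}

\section{Related Work}

\textbf{Auditing LLM APIs.} \citet{gao} cast auditing as model equality testing. The closest work is that of \citet{zhu}, from which we take the test, the Zeta model and both attacks. Later audits use inputs that are especially sensitive to change \citep{chauvin}, finite-choice probes \citep{miao}, or one-character answers \citep{zhang}. The last of these papers proves a finite-sample power bound for a permutation test. We know of no other proof or correction of the two theorems considered here.

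\smallskip\noindent
\textbf{Power of rank tests.} Our ingredients are classical. The pairwise comparison probability is the parameter of \citet{mw}, also called the AUROC. Finite-sample power bounds for tests of fit go back to \citet{birnbaum} and \citet{chapman}, and \citet{ermakov} studies uniform consistency of the CvM test. \citet{saad} rank observations among simulated reference samples, much as RUT does. Their Corollary~3.5 shows that a comparison probability other than $1/2$ forces non-uniform ranks, and Lemma~\ref{lem:mean} is a quantitative form of that principle. The exchange identity \eqref{eq:swap} is a case of the formula of \citet{chen} for the optimal AUROC in terms of total variation. Lemma~\ref{lem:lower}(i) is Le Cam's standard two-point argument. We prove what we need of all these facts.

\section{Problem Formulation}

\textbf{Models.} For $s>1$, let $p_s(k)=k^{-s}/\zeta(s)$ on the positive integers. We identify a response of $L$ tokens with its vector $y=(y_1,\dots,y_L)$ of token ranks under the reference model. Its log-rank score is $f(y)=L^{-1}\sum_\ell\log y_\ell$. Given any prompt and prefix, the next rank has law $p=p_\alpha$ under the reference model and law $q$ under the target. The coordinates of a response are therefore i.i.d. Responses to different queries are independent. The calculations of \citet{zhu} correspond to $L=1$.

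\smallskip\noindent
\textbf{Hypotheses.} The null hypothesis is $q=p$. The alternative is one of two attacks.
\begin{itemize}
\item \emph{Reparameterization:} $q=p_{\alpha+\epsilon}$, where $\epsilon\ne0$ and $\alpha+\epsilon>1$.
\item \emph{Reordering:} before emitting each token, the provider draws $t\sim p$ and exchanges the probabilities of ranks $t$ and $1$.
\end{itemize}

\noindent
\textbf{Detector and objectives.} Let $X$ and $Y$ be independent reference and target responses, and let $U$ be an independent uniform variable on $[0,1]$. RUT uses the randomized percentile \citep{dunn}
\[
r=\P\bigl(f(X)<f(Y)\mid Y\bigr)+U\,\P\bigl(f(X)=f(Y)\mid Y\bigr).
\]
Given $f(Y)=v$, it is uniform on an interval of length $\P(f(X)=v)$, and these intervals tile $[0,1]$. So $r$ has a density, and it is uniform exactly when the two score laws agree.

From $n$ independent copies of $r$, with order statistics $r_{(i)}$ and empirical CDF $F_n$, RUT computes the CvM statistic. Its two standard forms are
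\begin{equation}\label{eq:cvm}
\omega^2=\frac1{12n}+\sum_{i=1}^n\Bigl(r_{(i)}-\frac{2i-1}{2n}\Bigr)^2=n\int_0^1\bigl(F_n(u)-u\bigr)^2\,du .
\end{equation}
The test rejects when $\omega>c_n$, where $c_n$ gives rejection probability $\gamma$ for uniform percentiles. We want Type~II error at most $\beta$. Throughout, $\gamma,\beta\in(0,1)$ are fixed and
\[
C=\bigl(\gamma^{-1/2}+\beta^{-1/2}\bigr)^2 .
\]

\section{Method}

Section~\ref{sec:mean} reduces the power of RUT to one comparison probability. Section~\ref{sec:tail} gives the property of the Zeta law needed to bound it.

\subsection{Reduction to a Pairwise Comparison}\label{sec:mean}

Since $\E r=\P(f(X)<f(Y))+\frac12\P(f(X)=f(Y))$, we have
\[
D:=\bigl|\P(f(X)>f(Y))-\P(f(X)<f(Y))\bigr|=2\,\bigl|\E r-\tfrac12\bigr| .
\]

\begin{lemma}\label{lem:mean}
For any two score laws, RUT has Type~II error at most $\beta$ whenever $nD^2\ge C$.
\end{lemma}

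\begin{proof}
Under the null, \eqref{eq:cvm} gives $\E\omega^2=\int_0^1u(1-u)\,du\le1/4$. Hence $c_n^2\le1/(4\gamma)$ by Markov's inequality.

Let $\bar r$ be the average of the $r_i$. The numbers $(2i-1)/(2n)$ average to $1/2$, so Cauchy--Schwarz gives $\omega^2\ge n(\bar r-\frac12)^2$. If RUT fails to reject, then
\[
|\bar r-\E r|\ \ge\ \frac D2-\frac1{2\sqrt{\gamma n}}\ \ge\ \frac1{2\sqrt{\beta n}} .
\]
Since $r\in[0,1]$, we have $\operatorname{Var}\bar r\le1/(4n)$. By Chebyshev's inequality, this event has probability at most $\beta$.
\end{proof}

\noindent
\textbf{Finitely many reference samples.} In practice each percentile is estimated from $m$ fresh reference responses. If $A$ of them score below the target response and $B$ tie with it, the estimate is $(A+UB)/m$. This lies in $[0,1]$ and has mean $\E r$. The lemma and its consequences therefore hold unchanged for every $m\ge1$, although the level is then only nominal. The variant $(A+U(B+1))/(m+1)$ is exactly uniform under the null by exchangeability \citep[cf.][]{saad}. It multiplies $\E r-\frac12$ by $m/(m+1)$, so it restores the exact level at the cost of a factor of at most $4$ in our bounds.

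\subsection{Comparing Zeta Tails}\label{sec:tail}

For $s>1$ and any integer $j\ge1$, the integral test gives
\begin{equation}\label{eq:int}
\frac{j^{1-s}}{s-1}\ \le\ \sum_{k\ge j}k^{-s}\ \le\ j^{-s}+\frac{j^{1-s}}{s-1}\ \le\ s\,\frac{j^{1-s}}{s-1}.
\end{equation}

\begin{lemma}\label{lem:tail}
Let $K\sim p_s$, $h=\min(1,s-1)$ and $M=\lceil2^{1/h}\rceil$. For every integer $j\ge1$,
\[
\P(K\ge Mj)\ge2^{-s-1}\,\P(K\ge j).
\]
\end{lemma}

\begin{proof}
If $s\ge2$, then $M=2$, and the even values of $K$ alone contribute $2^{-s}\P(K\ge j)$. If $s<2$, then $M^{s-1}\le(2\cdot2^{1/h})^h=2^s$. By \eqref{eq:int}, the ratio of the two tails is at least $M^{1-s}/s\ge2^{-s-1}$.
\end{proof}

\section{Sample Complexity of RUT}

We treat reparameterization in Section~\ref{sec:reparam} and reordering in Section~\ref{sec:reorder}. Section~\ref{sec:lower} shows that the resulting rates cannot be improved.

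\subsection{Detecting Reparameterization}\label{sec:reparam}

\begin{theorem}\label{thm:reparam}
For a reparameterization attack, put
\[
s=\min(\alpha,\alpha+\epsilon),\qquad h=\min(1,s-1),\qquad \rho=2^{-s}\min(1,|\epsilon|/h).
\]
For every response length $L$, RUT has Type~II error at most $\beta$ whenever $n\ge64C\rho^{-2}$. In particular:
\begin{itemize}
\item If $1<\alpha\le2$, any $n\ge1024\,C\max\bigl(1,\epsilon^{-2}(\alpha-1)^2\bigr)$ suffices.
\item If $\alpha\ge3$ and $|\epsilon|\le1$, any $n\ge64\,C\epsilon^{-2}4^\alpha$ suffices.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:mean}, it is enough to show $D\ge\rho/8$. As $D$ is symmetric in $X$ and $Y$, we may let $X$ have exponent $s$ and $Y$ have exponent $s+\delta$, where $\delta=|\epsilon|$. Their joint mass function $w$ satisfies
\begin{equation}\label{eq:ratio}
w(y,x)=w(x,y)\prod_{\ell}(y_\ell/x_\ell)^\delta .
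\end{equation}
Thus $w(x,y)>w(y,x)$ exactly when $f(x)>f(y)$, and so
\begin{equation}\label{eq:swap}
D=\sum_{x,y}\max\bigl(w(x,y)-w(y,x),\,0\bigr).
\end{equation}
The one-token case of \eqref{eq:ratio} applies to $(X_1,Y_1)$. Summing it gives $\P(Y_1\ge bX_1)\le b^{-\delta}\,\P(X_1\ge bY_1)$ for every $b\ge1$. The choice $b=1$ shows that $\P(X_1\ge Y_1)\ge1/2$.

Now take $M$ from Lemma~\ref{lem:tail} and keep only the terms of \eqref{eq:swap} with $x_1\ge My_1$:
\begin{align*}
D&\ge\P(X_1\ge MY_1)-\P(Y_1\ge MX_1)\\
&\ge(1-M^{-\delta})\,\P(X_1\ge MY_1)\\
&\ge(1-2^{-\delta/h})\,2^{-s-1}\,\P(X_1\ge Y_1)\ \ge\ \rho/8 .
\end{align*}
The third inequality uses Lemma~\ref{lem:tail} conditionally on $Y_1$. The last uses $1-2^{-u}\ge\frac12\min(1,u)$ for $u\ge0$. Both special cases follow from $s\le\alpha$ and $h\le\min(1,\alpha-1)$.
\end{proof}

The first bullet is the first clause of Theorem~C.1 of \citet{zhu}. Their calculation replaces the law of the log-rank by a density proportional to $e^{-(\alpha-1)x}$ on $x\ge0$. If this exponential law is taken as the model, both clauses hold, and $\alpha^5$ improves to $\alpha^2$.

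\begin{theorem}\label{thm:cont}
Suppose the reference and target scores are exponential with rates $\alpha-1$ and $\alpha+\epsilon-1$. Then RUT has Type~II error at most $\beta$ whenever $n\ge C\bigl(1+2(\alpha-1)/|\epsilon|\bigr)^2$.
\end{theorem}

\begin{proof}
An exponential variable of rate $\lambda$ is smaller than an independent one of rate $\lambda'$ with probability $\lambda/(\lambda+\lambda')$. Hence $D=|\epsilon|/(2(\alpha-1)+\epsilon)$, and Lemma~\ref{lem:mean} applies.
\end{proof}

\subsection{Detecting Reordering}\label{sec:reorder}

Write $a=p(1)=1/\zeta(\alpha)$. By \eqref{eq:int} with $j=1$, we have $a\le\alpha-1$, and $a\sim\alpha-1$ as $\alpha\to1^+$. By \eqref{eq:int} with $j=3$, we have $1-a\sim2^{-\alpha}$ as $\alpha\to\infty$.

\begin{theorem}\label{thm:reorder}
For a reordering attack with $L=1$, RUT has Type~II error at most $\beta$ whenever $n\ge4C\bigl(a(1-a)\bigr)^{-2}$. This threshold is:
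\begin{itemize}
\item $\Theta((\alpha-1)^{-2})$ as $\alpha\to1^+$;
\item $\Theta(4^\alpha)$ as $\alpha\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
A rank $k\ge2$ is emitted with probability $a$ if $t=k$, and with probability $p(k)$ otherwise. Since $p(k)\le a/2$,
\begin{equation}\label{eq:q}
q(k)-p(k)=p(k)\bigl(a-p(k)\bigr)\in\bigl[\tfrac12a\,p(k),\ a\,p(k)\bigr]\qquad(k\ge2).
\end{equation}
Let $\mu(k)=\sum_{j<k}p(j)+p(k)/2$ be the mean percentile of rank $k$. It is increasing, $\mu(1)=a/2$, and $\sum_kp(k)\mu(k)=1/2$. Because $q-p$ sums to zero,
\[
\E r-\frac12=\sum_{k\ge2}\bigl(q(k)-p(k)\bigr)\bigl(\mu(k)-\mu(1)\bigr)
\ \ge\ \frac a2\sum_{k\ge1}p(k)\bigl(\mu(k)-\mu(1)\bigr)=\frac{a(1-a)}4 .
\]
So $D\ge a(1-a)/2$, and Lemma~\ref{lem:mean} applies.
\end{proof}

\subsection{Limits of Detection}\label{sec:lower}

Let $\tau=\frac12\sum_k|p(k)-q(k)|$. We assume $\gamma+\beta<1$, since otherwise a coin flip meets both error requirements. This section uses one classical limit theorem, due to Smirnov \citep[see][]{ad}: for i.i.d.\ uniform percentiles, $\omega^2$ converges in law to $\sum_{j\ge1}Z_j^2/(\pi j)^2$, where the $Z_j$ are independent standard normal variables.

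\begin{lemma}\label{lem:lower}
\textup{(i)} For any detector making $n$ queries, the rejection probabilities under the null and under the attack differ by at most $nL\tau$.

\textup{(ii)} There is $\eta=\eta(\gamma,\beta)>0$ such that RUT, with exact percentiles, has Type~II error greater than $\beta$ whenever $\sqrt n\,L\tau\le\eta$.
\end{lemma}

\begin{proof}
(i) Couple each of the $nL$ target ranks with a rank of law $p$ so that they differ with probability $\tau$. Outside an event of probability at most $nL\tau$, the detector sees the same data under both hypotheses.

(ii) Let $G$ be the CDF of $r$ under the attack. It is continuous, and $|G(u)-u|\le L\tau$ by (i) with $n=1$. The variables $V_i=G(r_i)$ are i.i.d.\ uniform. Since $G$ is monotone, $|V_{(i)}-r_{(i)}|\le L\tau$. By \eqref{eq:cvm} and the triangle inequality in $\mathbb R^{n+1}$,
\[
\omega(r_1,\dots,r_n)\le\omega(V_1,\dots,V_n)+\sqrt n\,L\tau .
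\]
The Type~II error is therefore at least $H_n(c_n-\sqrt n\,L\tau)$, where $H_n$ is the null CDF of $\omega$.

Each $H_n$ is continuous, because a level set of $\omega$ lies in finitely many spheres. By the limit theorem, $H_n$ converges to a continuous CDF, and such convergence is uniform. The family $(H_n)$ is thus uniformly equicontinuous. Choose $\eta>0$ with $H_n(x)-H_n(x-\eta)<1-\gamma-\beta$ for all $n$ and $x$. As $H_n(c_n)=1-\gamma$, we get $H_n(c_n-\eta)>\beta$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\sigma=4\rho$ for reparameterization and $\sigma=a(1-a)$ for reordering. To reach Type~II error at most $\beta$ at level $\gamma$:
\begin{itemize}
\item every detector needs $n\ge(1-\gamma-\beta)/(L\sigma)$;
\item RUT with exact percentiles needs $n>\eta^2/(L\sigma)^2$.
\end{itemize}
Hence Theorem~\ref{thm:reparam}, for each fixed $L$, and Theorem~\ref{thm:reorder} are sharp up to constant factors.
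\end{theorem}

\begin{proof}
By Lemma~\ref{lem:lower}, it is enough to show $\tau\le\sigma$. For reordering, sum \eqref{eq:q} over $k\ge2$.

For reparameterization, keep $s,h,\delta$ from Section~\ref{sec:reparam} and let $K\sim p_s$. Grouping terms into blocks of length $j$ gives $\sum_{k\ge j}k^{-s}\le\sum_{i\ge1}j(ij)^{-s}$, that is, $\P(K\ge j)\le j^{1-s}$. So for real $x\ge1$,
\[
\P(K>x)\le\max(2,x)^{1-s}\le2^{1+h-s}x^{-h}\le2^{2-s}x^{-h}.
\]
Both $p_s(k)$ and $p_{s+\delta}(k)$ are at least $k^{-\delta}p_s(k)$. Since $\tau=1-\sum_k\min(p(k),q(k))$,
\[
\tau\le\E\bigl[1-K^{-\delta}\bigr]=\int_1^\infty\delta x^{-\delta-1}\,\P(K>x)\,dx\le2^{2-s}\frac{\delta}{\delta+h}\le4\rho.\qedhere
\]
\end{proof}

\noindent
\textbf{Consequences for the original statements.} Fix any $L$. For $\alpha\le2$ we have $h\le\alpha-1\le h+|\epsilon|$, so $\rho^{-2}=\Theta(1+\epsilon^{-2}(\alpha-1)^2)$. The first clause of Theorem~C.1 is thus sharp. The other three clauses fail.
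\begin{itemize}
\item \emph{Theorem~C.1, $\alpha\to\infty$.} For fixed $\epsilon$, every detector needs $\Omega(2^\alpha)$ queries, so $O(\epsilon^{-2}\alpha^5)$ are too few. Letting $\epsilon$ shrink with $\alpha$ does not help, since RUT needs $\Omega(\epsilon^{-2}4^\alpha)$ uniformly in $0<|\epsilon|\le1$.
\item \emph{Theorem~C.2, $\alpha\to1^+$.} Every detector needs $\Omega(1/(\alpha-1))$ queries, so no constant number suffices.
\item \emph{Theorem~C.2, $\alpha\to\infty$.} RUT needs $\Omega(4^\alpha)$ queries, so $O(2^\alpha)$ are too few.
\end{itemize}
Drawing $t$ once for the whole audit would not rescue Theorem~C.2 either. Any fixed swap has $\tau\le a\le\alpha-1$. Moreover, the swap is trivial with probability $a$, which tends to $1$ as $\alpha\to\infty$.

\smallskip\noindent
\textbf{Source of the discrepancies.} The original proof of Theorem~C.1 applies a large-$x$ tail approximation at every $x\ge0$. This discards the atom at rank $1$, which carries almost all the mass when $\alpha$ is large. The original proof of Theorem~C.2 takes the CvM distance to be $\sum_kp(k)(a-p(k))\log k$. By \eqref{eq:q}, this sum is instead the change in the mean log-rank. RUT sees only percentiles, so the size of that change does not determine its power.

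\section{Conclusion}

For both attacks, the sample complexity of RUT is governed by how often a target response outscores a reference response. Bounding this probability directly gives an elementary proof of the valid guarantee of \citet{zhu}, together with sharp replacements for the other three.

\paragraph{Limitations and Future Work} Our results concern the idealized Zeta model and do not bear on the experiments of \citet{zhu}. The constants are not optimized. The reordering guarantee is proved only for single-token responses, and the lower bound specific to RUT assumes exact percentiles, as the original analysis does. We have not determined the sharp dependence on the response length.

\end{document}
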